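# Exact Rates for Nonparametric Identification of Multichannel Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of $d$ parallel Hammerstein channels with summable impulse responses is identified from $n$ input-output observations. The input vectors are i.i.d. in time, their coordinates may be dependent, and their density is bounded above and away from zero on a box. The nonlinear characteristics are square integrable and bounded on the box. They are smooth, of known order $p$, at two points only: the origin and the point of estimation. We construct an estimate which requires no knowledge of the dynamics and converges in probability at the rate $n^{-p/(2p+\kappa)}$. The integer $\kappa\le d$ is determined by the linear relations among the impulse responses, and equals one when they are linearly independent. For unknown dynamics, the rate is locally minimax around every exponentially stable system with bounded characteristics, bounded joint and marginal input densities, only Gaussian output noise, and nonzero values to be estimated. For two channels and $p=1$ this decides a conjecture of Greblicki and Pawlak. Their rate $n^{-1/4}$ improves to $n^{-1/3}$ whenever the two impulse responses differ, and cannot in general be improved when they coincide.

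## 1. Introduction

This paper deals with a discrete-time system made of $d$ parallel channels. In channel $k$ a memoryless characteristic $m_k$ drives a linear subsystem with impulse response $g_k$, and the channel outputs are added:

$$Y_t=\sum_{k=1}^d\sum_{j=0}^\infty g_k(j)\,[m_k(U_{t-j,k})+\eta_{t-j,k}]+\varepsilon_t. \tag{1}$$

The noises $\eta_{t,k}$, $\varepsilon_t$ and the inner signals are not measured. The input vectors $U_t$ are independent in time, but their coordinates may depend on each other. The task is to recover the values $m_k(u_k)$ at a given point $u$ from $(U_t,Y_t)$, $0\le t<n$.

Greblicki and Pawlak [1] treated $d=2$ by the kernel regression method of [2]. Their characteristics are Borel functions, differentiable only at the points of interest, and their input density need not be smooth. Their Theorem 2 estimates the sum $m_1(u_1)+m_2(u_2)$ at the rate $n^{-1/4}$, and they indicate the rate $n^{-1/(2+d)}$ for $d$ channels. They obtain the separate characteristics, and the rate $n^{-1/3}$, only for independent inputs. In their Remark 2 they conjecture that $n^{-1/3}$ is attainable for dependent inputs too.

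The theory of additive regression reaches the univariate rate under global smoothness. This is so for Stone's splines [3], for marginal integration [4] and for smooth backfitting [5]; see [6], [7] for additive block-oriented systems. Among the least demanding results is that of Wahl [8]. It gives the univariate $L_2$ rate for a component of smoothness $p$ if the other one has Sobolev smoothness above $p/(2p+1)$, or less if the design density is regular. The recent minimax theory [9] for unknown dependent designs also assumes global smoothness. These results do not cover characteristics which are arbitrary away from a few points.

We use the dynamics in place of global smoothness. Suppose that the output is passed through a filter which annihilates the impulse response of one channel. That channel then disappears from the regression function, however irregular its characteristic is. We show that such filters can be learned as accurately as they are needed. Under the assumptions of Section 2 this gives the rate $n^{-p/(2p+\kappa)}$ for each characteristic separately (Theorem 2). The index $\kappa$ is smaller than $d$ unless all impulse responses coincide. Theorem 3 is a matching lower bound under the further conditions listed in the abstract, and Theorem 4 answers the conjecture.

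Several tools are borrowed. Our filters solve a constrained quadratic problem, as in Capon's method [10]. The lower bound hides a change of the regression function behind a rough design, an idea due to Robins and Ritov [11] and developed in [12]; see [13] for recent pointwise results of this kind. We combine it with moment matching, as in [14]. Local polynomials and the testing inequalities are standard [15].

## 2. Identification Algorithms

The vectors $U_t$ are i.i.d. with density $f$. Each noise sequence has zero mean and constant finite variance, and is uncorrelated in time. The noises are independent of the input sequence. As in [1], we use the normalization $g_k(0)=1$, $m_k(0)=0$.

Fix $p>0$ and a compact box $D=D_1\times\dots\times D_d$ with $0$ and $u$ in its interior. We assume the following for every $k$.

**(A1)** $\sum_j|g_k(j)|<\infty$ and $Em_k^2(U_{0,k})<\infty$.

**(A2)** The Borel function $m_k$ is bounded on $D_k$, and $0<f_-\le f\le f_+<\infty$ on $D$.

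**(A3)** For $z\in\{0,u_k\}$ there is a polynomial $\Pi_{k,z}$ of degree less than $p$ such that $|m_k(x)-\Pi_{k,z}(x)|\le c_1|x-z|^p$ for $x\in D_k$.

The stability, moment and growth conditions of [1] imply (A1) and the boundedness of $m_k$ on $D_k$. Differentiability at $0$ and $u_k$ then gives (A3) with $p=1$. Two requirements are not stated in [1]. One is smoothness at the origin, where the estimate of [1] is also evaluated. The other is the pair of bounds on $f$, in place of $f>0$. They hold for every positive continuous density; see also Remark 1.

From (1),

$$E\{Y_{t+j}\mid U_t=x\}=\sum_k g_k(j)m_k(x_k)+\gamma(j), \tag{2}$$

where $\gamma(j)=\sum_k\sum_{i\ne j}g_k(i)Em_k(U_{0,k})$. The algorithm of [1] uses $j=0$ only.

Call a finitely supported sequence $a$ a *filter*, and write $a^Tg_k=\sum_ja(j)g_k(j)$. By (2), channel $k$ enters the regression of $\sum_ja(j)Y_{t+j}$ on $U_t$ with the coefficient $a^Tg_k$. Let $G$ be the matrix with columns $g_1,\dots,g_d$, and let

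$$\mathcal C=\{G^Ta:\ a\text{ is a filter}\}\subset\mathbb R^d$$

be its row space. Let $\mathcal C_s$ be the span of the vectors in $\mathcal C$ that have at most $s$ nonzero entries. Define

$$\kappa_j=\min\{s\ge1:\ (g_1(j),\dots,g_d(j))\in\mathcal C_s\},\qquad \kappa=\kappa_0 .$$

Thus $\kappa$ is the least $s$ with $\mathbf 1=(1,\dots,1)^T\in\mathcal C_s$.

Throughout, $S$ is a nonempty subset of $\{1,\dots,d\}$, and $e_j$ is the unit filter at lag $j$. There are filters $a_S$ with

$$e_j=\sum_{|S|\le\kappa_j}a_S,\qquad a_S^Tg_k=0\ \text{ for }k\notin S. \tag{3}$$

Indeed, write $G^Te_j$ as a sum of vectors $G^Ta_S$ supported in sets $S$ of size at most $\kappa_j$. The remainder $e_j-\sum a_S$ annihilates every $g_k$, and can be added to any one of the $a_S$.

A basis of $\mathcal C$ in reduced echelon form shows that $\kappa_j\le d+1-\operatorname{rank}G$. The definition also gives the following values.

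- We have $\kappa=1$ exactly when the responses are linearly independent, and $\kappa=d$ exactly when they all coincide.
- If the distinct responses are linearly independent, then $\kappa$ is the largest number of channels that share one response. This covers first-order subsystems $g_k(j)=\lambda_k^j$.
- If the responses have $\ell\le d$ taps and any $\ell$ of them are linearly independent, then $\kappa=d+1-\ell$.

We now define the algorithm. Put $L=\lfloor\log n\rfloor$, $N=n-L$, and $\mathbf Y_t=(Y_t,\dots,Y_{t+L})^T$ for $0\le t<N$. Sequences indexed by the lag are truncated at $L$ when they occur together with $\mathbf Y_t$. Let

$$r_S=n^{-1/(2p+|S|)},\qquad \rho_S=r_S^p .$$

For each integer $l$ with $1\le2^l\le\log n$, cut every side of the box $I_*=\prod_{k\notin S}D_k$ into $2^l$ equal parts. The resulting boxes are called *cells*, and $|I|=2^{-l(d-|S|)}$ is the relative volume of the cell $I$. If $|S|=d$, there is only the trivial cell $I_*$, with $|I_*|=1$.

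Let $z^k\in\mathbb R^d$ have $k$th coordinate $u_k$ and all others zero. For a centre $z\in\{0\}\cup\{z^k:k\in S\}$ and a cell $I$, consider the *window*

$$A=\{x:\ |x_k-z_k|\le r_S\text{ for }k\in S,\ \ (x_k)_{k\notin S}\in I\}.$$

Let $\pi(x)$ be the vector of monomials of degree less than $p$ in $(x_k-z_k)/r_S$, $k\in S$, starting with the constant, and multiplied by $1_A(x)$. Put $\hat\Gamma=\sum_{t<N}\pi(U_t)\pi(U_t)^T$. Let $w_t$ be the first entry of $\hat\Gamma^{-1}\pi(U_t)$, or zero if $\hat\Gamma$ is singular. The local polynomial estimate is

$$\hat\psi(S,z,I)=\sum_{t<N}w_t\mathbf Y_t .$$

For $p\le1$ it is just the average of $\mathbf Y_t$ over the window.

We form two kinds of differences:

$$\hat\Delta_{S,k}=\begin{cases}\hat\psi(S,z^k,I_*)-\hat\psi(S,0,I_*),&k\in S,\\ 0,&k\notin S,\end{cases}\qquad \hat B_{S,I}=\hat\psi(S,0,I)-\hat\psi(S,0,I_*).$$

The first estimates $g_km_k(u_k)$, with a contamination from the channels outside $S$. The second reveals the directions in which that contamination lies. With $\Lambda=\operatorname{diag}(1^2,2^2,\dots,(L+1)^2)$, let

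$$H_S=\rho_S^2\Lambda+\sum_I|I|^3\hat B_{S,I}\hat B_{S,I}^T .$$

Our estimates are

$$\hat\Phi_k=\Big(\sum_SH_S^{-1}\Big)^{-1}\sum_SH_S^{-1}\hat\Delta_{S,k},\qquad \hat m_k(u_k)=\hat\Phi_k(0). \tag{4}$$

Apart from the data, they use only $u$, $p$ and $D$. Neither $\kappa$ nor the orders of the subsystems are needed.

## 3. Linear Subsystems Identification

The correlation method of [1] requires independent inputs, since otherwise the covariance of $Y_{t+j}$ with one input mixes all the responses. The vector (4) avoids this difficulty. By Theorem 2 below, $\hat\Phi_k(j)$ converges to $g_k(j)m_k(u_k)$ for every $j$. We therefore put $\hat g_k(j)=\hat\Phi_k(j)/\hat\Phi_k(0)$. Applying Theorem 2 to the numerator and the denominator gives the following result.

**Theorem 1** Let (A1)–(A3) hold and let $m_k(u_k)\ne0$. Then, for every fixed $j$,

$$\hat g_k(j)-g_k(j)=O_P\big(n^{-p/(2p+\max(\kappa,\kappa_j))}\big).$$

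## 4. Convergence of the Identification Algorithm

Our main result is the following.

**Theorem 2** Let (A1)–(A3) hold. Then, for every $k$ and every fixed $j$,

$$\hat\Phi_k(j)-g_k(j)m_k(u_k)=O_P\big(n^{-p/(2p+\kappa_j)}\big).$$

In particular,

$$\hat m_k(u_k)-m_k(u_k)=O_P\big(n^{-p/(2p+\kappa)}\big).$$

For the converse, fix a reference system which satisfies (A1)–(A3) and the following condition.

**(B)** The inner noises vanish and the $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$, $\sigma>0$. The $g_k$ decay exponentially and the $m_k$ are bounded on $\mathbb R$. The density $f$ and all its marginal densities are bounded.

Since $\mathbf 1\notin\mathcal C_{\kappa-1}$, where $\mathcal C_0=\{0\}$, we can choose $\omega\perp\mathcal C_{\kappa-1}$ with $\mathbf 1^T\omega=1$. Put

$$M_\tau=e^{-\tau}\mathrm{Id}+(1-e^{-\tau})\,\omega\mathbf 1^T,\qquad\text{so that } M_\tau M_{\tau'}=M_{\tau+\tau'} .$$

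Let $\Theta$ be the set of triples $\theta=(\tau,\varphi,b)$. Here $\tau\in\mathbb R$, and $b$ is a bounded Borel function on $\mathbb R^d$. Further, $\varphi=(\varphi_1,\dots,\varphi_d)$ consists of bounded Borel functions on $\mathbb R$ with $\varphi_k(z)=0$ and $\varphi_k(x)=o(|x-z|^p)$ as $x\to z$, for $z\in\{0,u_k\}$. This is a Banach space under the norm

$$\|\theta\|=\max\Big\{|\tau|,\ \sup|b|,\ \max_k\sup_{x\ne0,u_k}\frac{|\varphi_k(x)|}{\min(1,|x|,|x-u_k|)^p}\Big\}.$$

The system $\theta$ has the same noise as the reference system. Its responses, characteristics and input density are

$$G_\tau=GM_\tau,\qquad e^\tau(m_k+\varphi_k),\qquad fe^b\Big/\int fe^b .$$

We have $\mathbf 1^TM_\tau=\mathbf 1^T$, and $M_\tau^T$ maps $\mathcal C$ onto itself because $\mathbf 1\in\mathcal C$. Hence every system $\theta$ is normalized, satisfies (A1)–(A3) and (B), and has the same $\mathcal C$ and $\kappa$. If all the $g_k$ coincide, then $G_\tau=G$.

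**Theorem 3** Let the reference system satisfy (A1)–(A3) and (B). Let $T$ be a fixed linear combination of the values $m_k(u_k)$ which is nonzero for that system, and let $T_\theta=e^\tau T$ be its value for the system $\theta$.

(i) For every $\nu\in(0,1]$ there is $c>0$ such that

$$\liminf_{n\to\infty}\ \inf_{\tilde T_n}\ \sup_{\|\theta\|\le\nu}P_\theta\big\{|\tilde T_n-T_\theta|\ge c\,n^{-p/(2p+\kappa)}\big\}\ge\tfrac13,$$

where the infimum is over all estimates.

(ii) Let $\tilde T_n$ be any sequence of estimates, and let $0<\alpha_n=o(n^{-p/(2p+\kappa)})$. The set of $\theta$ for which $\tilde T_n-T_\theta=O_P(\alpha_n)$ is of the first category in $\Theta$. In particular, that relation fails for fixed systems arbitrarily close to the reference one.

(iii) If $m_k(u_k)\ne0$ for all $k$, then $\hat m_k(u_k)$ attains the rate $n^{-p/(2p+\kappa)}$ in probability uniformly over $\|\theta\|\le1$.

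The next theorem specializes these results to the problem of [1].

**Theorem 4** Let $d=2$ and $p=1$.

(a) If (A1)–(A3) hold and $g_1\ne g_2$, then $\hat m_1(u_1)$, $\hat m_2(u_2)$ and their sum have errors $O_P(n^{-1/3})$. If $g_1=g_2$, the same estimates have errors $O_P(n^{-1/4})$.

(b) Let $g_1=g_2$ be any known, exponentially decaying response, let $u\ne0$, and let $0<\alpha_n=o(n^{-1/4})$. For every sequence of estimates of $m_1(u_1)+m_2(u_2)$ there is a fixed system with this response for which the error is not $O_P(\alpha_n)$. This system satisfies (A1)–(A3) and (B). Its input density is positive everywhere and has finite second moments, and each $m_k$ is differentiable at $0$ and $u_k$.

**Remark 1** If $p\le1$ and $m_k(u_k)\ne0$ for all $k$, Theorems 1, 2 and 4(a) hold without the upper bound $f_+$. This is checked after Lemma 2.

In the proofs, $c$ denotes positive constants which do not depend on $n$, and $n$ is so large that all windows lie in $D$. We write $P(A)=P\{U_0\in A\}$, $\|a\|^2=a^T\Lambda a$ and $\|R\|_*^2=R^T\Lambda^{-1}R$. Thus $|a^TR|\le\|a\|\,\|R\|_*$.

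**Lemma 1** Under (A1)–(A3) there are events $\Omega_n$, with $P(\Omega_n)\to1$, on which every window satisfies

$$\sum_tw_t=1,\qquad |w_t|\le\frac{c\,1_A(U_t)}{nP(A)},\qquad\sum_t|w_t|\le c, \tag{5}$$

and

$$\hat\psi(S,z,I)=\gamma+\sum_{k\in S}g_km_k(z_k)+\sum_{k\notin S}g_k\mu_k+R. \tag{6}$$

Here $\mu_k=\sum_tw_tm_k(U_{t,k})$, $|\mu_k|\le c$, and $E\{\|R\|_*^21_{\Omega_n}\}\le c\rho_S^2/|I|$. The constants do not depend on the window.

**Proof.** By (A2), $nP(A)\ge c|I|\rho_S^{-2}$. Monomials are linearly independent on a cube, so (A2) also gives

$$E\hat\Gamma\succeq c_0NP(A)\,\mathrm{Id}, \tag{7}$$

with $c_0>0$ independent of the window. Each entry of $\hat\Gamma$ has variance at most $NP(A)$.

Let $\Omega_n$ be the event that, for all windows, $\hat\Gamma-E\hat\Gamma$ has operator norm at most $c_0NP(A)/2$. By Chebyshev's inequality, one window violates this with probability at most $c\rho_S^2/|I|$. There are $O(\log^dn)$ windows, and $1/|I|\le\log^dn$. Hence $P(\Omega_n)\to1$.

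On $\Omega_n$ the norm of $\hat\Gamma^{-1}$ is at most $c/(nP(A))$. The number of inputs in $A$ is the first diagonal entry of $\hat\Gamma$, and so is at most $cnP(A)$. Moreover $\sum_tw_t\pi(U_t)=(1,0,\dots,0)^T$. These facts give (5) and the bound on $\mu_k$. With (A3), they also give

$$\Big|\sum_tw_tm_k(U_{t,k})-m_k(z_k)\Big|\le c\rho_S,\qquad k\in S. \tag{8}$$

Now write $Y_{t+j}=\gamma(j)+\sum_kg_k(j)m_k(U_{t,k})+\xi_t(j)$. With $\bar m_k=m_k-Em_k(U_{0,k})$,

$$\xi_t(j)=\sum_k\sum_{i\ne j}g_k(i)\bar m_k(U_{t+j-i,k})+\sum_k\sum_ig_k(i)\eta_{t+j-i,k}+\varepsilon_{t+j}.$$

Let $\pi_\alpha$ be an entry of $\pi$, and fix an integer $s\ne0$. The variables $\pi_\alpha(U_t)\bar m_k(U_{t+s,k})$, $0\le t<N$, are orthogonal. Indeed, in a product of two of them, the input with the latest time (if $s>0$) or the earliest time (if $s<0$) occurs in one factor only, and that factor is centred. Each of these variables has second moment at most $cP(A)$. The same two facts hold with a noise in place of $\bar m_k$, for any $s$.

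Minkowski's inequality and (A1) now yield

$$E\Big|\sum_t\pi(U_t)\xi_t(j)\Big|^2\le cnP(A),$$

uniformly in $j$. Therefore

$$E\Big\{\Big(\sum_tw_t\xi_t(j)\Big)^21_{\Omega_n}\Big\}\le\frac c{nP(A)}\le\frac{c\rho_S^2}{|I|}.$$

Together with (8), this gives $E\{R(j)^21_{\Omega_n}\}\le c\rho_S^2/|I|$. Summing with the weights $(1+j)^{-2}$ completes the proof. □

Call channel $k$ *active* unless $m_k=0$ almost everywhere on $D_k$. By (A3), $m_k$ is continuous at $0$ and $u_k$. Thus an inactive channel has $m_k(u_k)=0$, and $\mu_k=0$ almost surely. Let $S'$ be the set of active channels outside $S$, and put

$$Q_S(a)=\rho_S^2\|a\|^2+\sum_{k\in S'}(a^Tg_k)^2 .$$

**Lemma 2** Under (A1)–(A3) there are random variables $\Xi_n=O_P(1)$ such that, with probability tending to one, for all $S$ and all $a\in\mathbb R^{L+1}$,

$$\Xi_n^{-1}Q_S(a)\le a^TH_Sa\le\Xi_nQ_S(a).$$

**Proof.** There are finitely many sets $S$, so we may fix one. If $S'=\emptyset$, all sums over $S'$ below are empty. Write $\mu_k(I)$ for $\mu_k$ in the window $(S,0,I)$. By (6), on $\Omega_n$,

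$$\hat B_{S,I}=\sum_{k\in S'}g_k\,[\mu_k(I)-\mu_k(I_*)]+R_I,\qquad E\{\|R_I\|_*^21_{\Omega_n}\}\le\frac{c\rho_S^2}{|I|}. \tag{9}$$

Since $\sum_I|I|^2\le2$, we have

$$X_n:=\rho_S^{-2}\sum_I|I|^3\|R_I\|_*^2=O_P(1).$$

By (9) and the boundedness of the $\mu_k$, we get $a^TH_Sa\le c(1+X_n)Q_S(a)$. This is the upper bound.

The lower bound is trivial if $S'=\emptyset$. Otherwise, for each $k\in S'$, choose a Lebesgue point $y_k$ of $m_k$ in the interior of $D_k$, with $m_k(y_k)\ne0$. The origin is also a Lebesgue point.

Given $\delta>0$, fix a level $l$ with the following property. For $k\in S'$ and $y\in\{0,y_k\}$, the mean of $|m_k-m_k(y)|$ over the level-$l$ subinterval of $D_k$ containing $y$ is at most $\delta$. Let $I_0$ be the level-$l$ cell containing the origin. Let $I_k$ be the level-$l$ cell containing the point whose $k$th coordinate is $y_k$ and whose other coordinates are zero.

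Let $I$ be one of these cells, and let $x$ be the point which defines it. By (5), for $i\in S'$,

$$|\mu_i(I)-m_i(x_i)|\le\frac c{nP(A)}\sum_t1_A(U_t)\,|m_i(U_{t,i})-m_i(x_i)|. \tag{10}$$

The right side has mean at most $c\delta f_+/f_-$, with $c$ independent of $\delta$ and $l$. Its variance is $O(1/(nP(A)))$, which tends to zero.

Hence, with probability tending to one, the matrix

$$V_{ki}=\mu_i(I_k)-\mu_i(I_0),\qquad k,i\in S',$$

differs from $\operatorname{diag}(m_k(y_k))$ by at most $c\delta$ in each entry. Fix $\delta$ so small that the norm of $V^{-1}$ is then bounded by a constant. By (9),

$$\sum_{i\in S'}V_{ki}\,a^Tg_i=a^T(\hat B_{S,I_k}-\hat B_{S,I_0})-a^T(R_{I_k}-R_{I_0}).$$

The level $l$ is fixed. So, for each of these cells,

$$(a^T\hat B_{S,I})^2\le c\,a^TH_Sa,\qquad (a^TR_I)^2\le cX_n\rho_S^2\|a\|^2\le cX_n\,a^TH_Sa.$$

It follows that $Q_S(a)\le c(1+X_n)\,a^TH_Sa$. □

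The bound $f_+$ was used only in (7) and after (10). For $p\le1$, (7) holds with $c_0=1$. If $m_k(u_k)\ne0$ for all $k$, we may take $y_k=u_k$. By continuity, the differences on the right of (10) are then at most $\delta$ throughout a small enough cell. This justifies Remark 1.

**Proof of Theorem 2.** On $\Omega_n$ we have, for every $S$,

$$\hat\Delta_{S,k}-g_km_k(u_k)=\sum_{i\in S'}\beta_ig_i+R,\qquad|\beta_i|\le c,\quad\|R\|_*=O_P(\rho_S).$$

For $k\in S$ this follows from (6). For $k\notin S$ the left side equals $-g_km_k(u_k)$, and either $k\in S'$ or $m_k(u_k)=0$. Consequently, simultaneously for all $a$,

$$\big|a^T[\hat\Delta_{S,k}-g_km_k(u_k)]\big|^2\le O_P(1)\,Q_S(a). \tag{11}$$

Put $\hat a_S=H_S^{-1}\big(\sum_{\tilde S}H_{\tilde S}^{-1}\big)^{-1}e_j$. These vectors sum to $e_j$, and $H_S\hat a_S$ does not depend on $S$. They therefore minimize $\sum_Sa_S^TH_Sa_S$ subject to $\sum_Sa_S=e_j$. By (4),

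$$\hat\Phi_k(j)-g_k(j)m_k(u_k)=\sum_S\hat a_S^T[\hat\Delta_{S,k}-g_km_k(u_k)].$$

Now use (11), the lower bound of Lemma 2, the minimizing property, and the upper bound of Lemma 2, in this order. We obtain

$$|\hat\Phi_k(j)-g_k(j)m_k(u_k)|^2\le O_P(1)\min_{\sum_Sa_S=e_j}\ \sum_SQ_S(a_S). \tag{12}$$

For large $n$ the fixed filters (3) belong to $\mathbb R^{L+1}$. Take them in (12), with $a_S=0$ for $|S|>\kappa_j$. Then

$$\sum_SQ_S(a_S)=\sum_{|S|\le\kappa_j}\rho_S^2\|a_S\|^2\le c\,n^{-2p/(2p+\kappa_j)}.$$

This completes the proof. □

**Proof of Theorem 3.** We prove (i) by constructing two priors under which $T_\theta$ differs but the data have nearly the same law.

*The priors.* Let $|S|<\kappa$, where $S=\emptyset$ is now allowed, and let $\mathbb R^S$ denote the vectors supported in $S$. Then

$$\omega\in(\mathcal C\cap\mathbb R^S)^\perp=\ker G+\mathbb R^{S^c}.$$

So there is a vector $\omega^S$ which vanishes on $S$ and satisfies $G\omega^S=G\omega$.

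Put $r=n^{-1/(2p+\kappa)}$ and $\rho=r^p$, so that $n\rho^2r^\kappa=1$. Let $\delta\in(0,\nu]$ be a small constant, and put $\tau_n=\log(1+\delta\rho)$. The constants $c$ below do not depend on $\delta$.

For $x\in\mathbb R^d$ let

$$S(x)=\{k:\ \min(|x_k|,|x_k-u_k|)\le r\}.$$

Call $x$ *regular* if $|S(x)|<\kappa$. By (B), the input is irregular with probability at most $cr^\kappa$. Put $\omega(x)=\omega^{S(x)}$ for regular $x$, and $\omega(x)=\omega$ otherwise. Let $\chi(x)$ be the diagonal matrix with entries $0$ on $S(x)$ and $1$ elsewhere.

Write $m(x)=(m_1(x_1),\dots,m_d(x_d))^T$ and define

$$v_0(x,z)=m(x)+\nu\rho\,\chi(x)z,\qquad v_1(x,z)=v_0(x,z)+\delta\rho\,\omega(x)\mathbf 1^Tv_0(x,z).$$

Both are uniformly bounded for $z\in[-1,1]^d$. Since $G\omega(x)=G\omega$,

$$G_{\tau_n}\,e^{\tau_n}v_0(x,z)=G\,v_1(x,z). \tag{13}$$

For regular $x$ we have $\chi(x)\omega(x)=\omega(x)$, and hence

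$$v_1(x,z)=v_0(x,F_xz),\qquad F_xz=z+\frac\delta\nu\,\omega(x)\mathbf 1^Tv_0(x,z). \tag{14}$$

Fix an integer $K$ with $n\rho^{K+1}\to0$. Let $Z$ be uniform on $[-1,1]^d$. Let $\{J_\alpha\}$ be a basis of the polynomials of degree at most $K$, orthonormal for the law of $Z$. Define

$$q(x,z)=\sum_\alpha J_\alpha(z)\,EJ_\alpha(F_xZ)$$

for regular $x$, and $q(x,z)=1$ otherwise. For regular $x$ and every polynomial $J$ of degree at most $K$,

$$E\{q(x,Z)J(Z)\}=EJ(F_xZ). \tag{15}$$

In particular, $Eq(x,Z)=1$ for all $x$.

On the cube, $|F_xz-z|\le c\delta/\nu$, and $\sum_\alpha J_\alpha(z)EJ_\alpha(Z)=1$. Hence $|q-1|\le c\delta/\nu$ there. We take $\delta$ so small that $|\log q|\le\nu$.

Let $h>0$. Let $Z_k(\cdot)$, $1\le k\le d$, be random step functions, constant on the intervals $[ih,(i+1)h)$, with all values independent and uniform on $[-1,1]$. Put

$$Z(x)=(Z_1(x_1),\dots,Z_d(x_d))^T,\qquad \varphi(x)=\nu\rho\,\chi(x)Z(x).$$

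The $k$th coordinate of $\varphi$ depends on $x_k$ only, and vanishes within distance $r$ of $0$ and of $u_k$. The two priors are the laws of

$$\theta_0=\big(0,\ \varphi,\ \log q(\cdot,Z(\cdot))\big),\qquad\theta_1=(\tau_n,\ \varphi,\ 0).$$

For large $n$ both have norm at most $\nu$, and $T_{\theta_1}-T_{\theta_0}=\delta\rho T$.

*Removal of the dynamics.* By (13), the noiseless output of the system $\theta_i$ is the response of the same $G$ to the signal $W_s=v_i(U_s,Z(U_s))$, for $i=0,1$. Delete the terms with $s<-n$. This changes each output by at most $ce^{-n/c}$. As the noise is Gaussian, the law of the data changes by $o(1)$ in total variation, uniformly in $h$ and in the step functions.

The output vector is now $\mathcal GW+\varepsilon$, where $W=(W_s)_{-n\le s<n}$. The convolution matrix $\mathcal G$ has operator norm at most $\sum_{j,k}|g_k(j)|$. Put $\sigma_0=\sigma/\sum_{j,k}|g_k(j)|$. Then $\varepsilon$ has the same law as $\mathcal G\zeta+\varepsilon'$, where

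$$\zeta\sim N(0,\sigma_0^2\mathrm{Id}),\qquad\varepsilon'\sim N(0,\sigma^2\mathrm{Id}-\sigma_0^2\mathcal G\mathcal G^T)$$

are independent. Thus, under both priors, the data arise by one and the same randomization from the $2n$ pairs $(U_s,W_s+\zeta_s)$. It suffices to compare the two laws of these pairs.

*The limit $h\to0$.* Fix $n$. The normalizing constant $\int f(x)q(x,Z(x))\,dx$ lies in $[e^{-\nu},e^\nu]$ and has mean one. Its variance is at most $c$ times the probability that two independent inputs share an interval in some coordinate. Hence it tends to one in probability as $h\to0$.

For almost every $2n$-tuple of inputs, the vectors $Z(x_s)$ are independent once $h$ is small. Let $\phi$ be the $N(0,\sigma_0^2\mathrm{Id})$ density on $\mathbb R^d$. By bounded convergence and Scheffé's theorem, the two laws converge in total variation to the $2n$-fold products of the densities $f(x)f_i(y\mid x)$, where

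$$f_0(y\mid x)=E\{q(x,Z)\,\phi(y-v_0(x,Z))\},\qquad f_1(y\mid x)=E\,\phi(y-v_1(x,Z)).$$

We choose $h=h(n)$ so that the errors of these approximations are $o(1)$.

*The distance.* Let $x$ be regular. Expand $\phi(y-m(x)-\nu\rho\chi(x)z)$ in $z$ up to order $K$. For bounded $z$, the remainder has $L_1(dy)$ norm at most $c\rho^{K+1}$. By (14) and (15), the polynomial parts of $f_0$ and $f_1$ coincide. The $L_1$ distance between $f_0(\cdot\mid x)$ and $f_1(\cdot\mid x)$ is therefore at most $c\rho^{K+1}$, and so is their squared Hellinger distance.

For irregular $x$ we have $q=1$ and $|v_1-v_0|\le c\delta\rho$. By joint convexity, the squared Hellinger distance is at most $c\delta^2\rho^2$.

Integrating over $x$, we find that the total variation distance between the two products is at most

$$\big[2n\,(c\rho^{K+1}+c\delta^2\rho^2r^\kappa)\big]^{1/2}\le c\delta+o(1).$$

Take $\delta$ so small that the two mixture laws of the data are at distance at most $1/4$ for large $n$. Every test between them then has an error probability of at least $3/8$ under one of the priors. So every estimate errs by at least $\delta\rho|T|/2$ with probability at least $3/8$ under one of the priors. This proves (i).

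*Proof of (ii).* For fixed $n$, the law of the data is continuous in $\theta$ in total variation. Indeed, if $\theta'\to\theta$, then the densities converge in $L_1$, the characteristics uniformly, and the responses in $\ell_1$. Couple the inputs, independently over time, so that each pair differs with probability tending to zero. The $n$ noiseless outputs then converge in mean, and the Gaussian noise turns this into convergence in total variation.

Since $T_\theta$ is also continuous, the sets

$$\Theta_i=\big\{\theta:\ P_\theta\{|\tilde T_n-T_\theta|>i\alpha_n\}\le\tfrac14\text{ for all }n\ge i\big\},\qquad i=1,2,\dots,$$

are closed. Their union contains every $\theta$ at which the error is $O_P(\alpha_n)$.

Suppose that $\Theta_i$ contains a ball with centre $(\tau^*,\varphi^*,b^*)$. Take this system as the reference system, with the same $\omega$. Its perturbation $(\tau,\varphi,b)$ is the system

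$$(\tau^*+\tau,\ \varphi^*+e^{-\tau^*}\varphi,\ b^*+b)$$

of the original family. For small $\nu$, all perturbations of norm at most $\nu$ thus lie in $\Theta_i$. This contradicts (i), because $i\alpha_n=o(n^{-p/(2p+\kappa)})$. Each $\Theta_i$ is therefore nowhere dense, and Baire's theorem gives (ii).

*Proof of (iii).* On the unit ball, the constants in (A1)–(A3) are uniform, and the values at $u_k$ are bounded away from zero. The increments of the characteristics at $z\in\{0,u_k\}$ are bounded by $c|x-z|^{\min(p,1)}$, with a common $c$. So in Lemma 2 we can take $y_k=u_k$ and one level $l$ for all systems. Hence (12) holds uniformly.

It remains to choose the filters (3) uniformly. Write $\mathbf 1=\sum_{|S|\le\kappa}c_S$ with $c_S\in\mathcal C\cap\mathbb R^S$. Let $\mathcal E$ be a linear map from $\mathcal C$ to the filters such that $G^T\mathcal E$ is the identity. The filters $a_S=\mathcal EM_{-\tau}^Tc_S$ satisfy $G_\tau^Ta_S=c_S$, and have bounded length and norm for $|\tau|\le1$. Adding $e_0-\sum a_S$ to one of them gives (3) for $G_\tau$ and $j=0$. □

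**Proof of Theorem 4.** Since $g_1(0)=g_2(0)=1$, two distinct responses are linearly independent. Hence $\kappa=1$ if $g_1\ne g_2$, and $\kappa=2$ otherwise. Part (a) follows from Theorem 2.

For (b), apply Theorem 3(ii) with the standard normal input density, $m_1(x)=m_2(x)=x^2/(1+x^2)$, and $T=m_1(u_1)+m_2(u_2)>0$. Here $G_\tau=G$, so all systems in the family have the given response. The definition of $\Theta$ preserves positivity of the density, finiteness of its moments, and differentiability at $0$ and $u_k$. □

**Remark 2** Not knowing the dynamics can change the exponent. Let $d=3$ and $g_1\ne g_2=g_3$, so that $\kappa=2$. If the responses were known, we could choose a filter with $a^Tg_1=1$ and $a^Tg_2=0$. By Lemma 1, $a^T\hat\Delta_{\{1\},1}$ would then estimate $m_1(u_1)$ at the rate $n^{-p/(2p+1)}$. With unknown responses, Theorem 3 limits the rate to $n^{-p/(2p+2)}$.

## 5. Concluding Remarks

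When the characteristics are smooth only at the origin and at the point of estimation, the effective dimension of the problem is $\kappa$. For linearly independent responses, any fixed number of mutually dependent inputs is handled at the one-channel rate. For identical responses, which include the memoryless additive model, additivity gives no gain in the rate. This does not conflict with [3]–[5], because our least favourable characteristics oscillate rapidly away from the two points.

The smoothness $p$ has been assumed known, and no optimality is claimed for Theorem 1. The constant in Theorem 2 may grow as the responses approach a configuration with a larger index. The rate of transition between two values of $\kappa$ is left open.

## References

[1] W. Greblicki and M. Pawlak, "Nonparametric identification of two-channel nonlinear systems", *Proc. 25th IEEE Conf. Decision and Control*, 1986.

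[2] W. Greblicki and M. Pawlak, "Identification of discrete Hammerstein systems using kernel regression estimates", *IEEE Trans. Automat. Control*, vol. 31, pp. 74-77, 1986.

[3] C.J. Stone, "Additive regression and other nonparametric models", *Ann. Statist.*, vol. 13, pp. 689-705, 1985.

[4] O. Linton and J.P. Nielsen, "A kernel method of estimating structured nonparametric regression based on marginal integration", *Biometrika*, vol. 82, pp. 93-100, 1995.

[5] E. Mammen, O. Linton and J. Nielsen, "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions", *Ann. Statist.*, vol. 27, pp. 1443-1490, 1999.

[6] W. Greblicki and M. Pawlak, *Nonparametric System Identification*, Cambridge University Press, 2008.

[7] E.-W. Bai and K.-S. Chan, "Identification of an additive nonlinear system and its applications in generalized Hammerstein models", *Automatica*, vol. 44, pp. 430-436, 2008.

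[8] M. Wahl, "A theory of nonparametric regression in the presence of complex nuisance components", arXiv:1403.1088, 2014.

[9] B. Ferrere, F. Gamboa and J.-M. Loubes, "Minimax additive regression under unknown dependent designs", arXiv:2609.39212, 2026.

[10] J. Capon, "High-resolution frequency-wavenumber spectrum analysis", *Proc. IEEE*, vol. 57, pp. 1408-1418, 1969.

[11] J.M. Robins and Y. Ritov, "Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models", *Statist. Med.*, vol. 16, pp. 285-319, 1997.

[12] J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart, "Semiparametric minimax rates", *Electron. J. Statist.*, vol. 3, pp. 1305-1321, 2009.

[13] Y. Hou and Z. Li, "Minimax rates for pointwise CATE estimation: the role of design smoothness", arXiv:2610.18623, 2026.

[14] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function", *Probab. Theory Related Fields*, vol. 113, pp. 221-253, 1999.

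[15] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, New York, Springer, 2009.
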